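# The Worst-Case Cost of Small Decoders in Coded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group code splits $k$ computing tasks among small MDS codes that are decoded in parallel. Kim, Sohn and Moon showed that this asymptotically costs no computing time when the number of groups and their speeds are fixed. We determine the cost in the worst case over the speeds. Workers have equal loads and independent completion times, whose distributions are known and are exponential or, more generally, have increasing failure rate on average. Suppose that each output must be computed from the results of at most $r\le k/(\ln k)^{14}$ workers. Let $\rho$ be the best ratio to the expected MDS computing time that can be guaranteed on every such system. We prove that $\rho(r+1)^\rho=\Theta(k)$ for group codes with freely chosen groups, and that $\rho(2r)^\rho=\Theta(k)$ for arbitrary linear codes. For $k/(\ln k)^{14}\le r\le k/2$, the ratio for group codes is $1+\Theta(\ln\ln k/\ln k)$. If the code must follow $L$ given groups of exponential workers, the worst-case ratio is exactly $L$.

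## I. Introduction

Large matrix products are commonly spread over many workers, and a few slow workers can delay the whole job. A maximum distance separable (MDS) code removes most of this delay, since any $k$ results determine all $k$ tasks [2]. Its decoder, however, has to combine $k$ results.

Kim, Sohn and Moon [1] considered a cluster of $L$ groups with different speeds and applied a separate MDS code within each group. For fixed $L$ and fixed speeds, a suitable task allocation matches the MDS computing time as the groups grow. Each decoder can then be up to $L$ times smaller.

This leaves open how much small decoders can cost on a general cluster, and whether other codes reduce that cost. We study both questions through the *slowdown* of a code, which is its expected computing time divided by that of the MDS code.

### A. Main Contributions

We first keep the $L$ groups of exponential workers from [1]. A greedy allocation always has slowdown at most $L$, and this is best possible. A slowdown arbitrarily close to $L-1$ can be forced for every $k$.

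Our main result allows the workers to be regrouped. It covers independent completion times with increasing failure rate on average, and each worker may have its own distribution. If each output uses at most $r$ workers, then the optimal worst-case slowdown is

$$
(1+o(1))\log_{r+1}k\ \text{ for group codes},\qquad (1+o(1))\log_{2r}k\ \text{ for linear codes},
$$

uniformly in $1\le r\le k$. For $r\le k/(\ln k)^{14}$ we determine both values to within $O(1/\ln(r+1))$. The converse allows arbitrary splitting of tasks into pieces, and it lets the decoders choose their workers after seeing who has finished. The improvement from $r+1$ to $2r$ requires a non-systematic code.

Finally, we show that even halving the decoder size of a group code costs a factor $1+\Theta(\ln\ln k/\ln k)$ in the worst case.

These results are consistent with [1]. Our hard instances have small $r$, a code rate tending to one, or a speed ratio that is unbounded.

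### B. Related Works

Lee et al. [2] showed that uncoded and repetition schemes are $\Theta(\log n)$ times slower than MDS codes on $n$ homogeneous workers. The case $r=1$ of our result is a version of this gap for arbitrary speeds, with the sharp value $(1+o(1))\log_2k$. Unequal loads for heterogeneous workers are optimized in [3], [4], without a limit on decoder size. Product and hierarchical codes [5], [6] reduce decoding cost on homogeneous systems. Mazumdar, Chandar and Wornell [7] relate locality to the gap to capacity on a fixed erasure channel. We know of no earlier trade-off between decoder size and computing time that holds for all speeds.

Two known ideas enter our proofs. The dimension count in Lemma 2 extends the rate bound for locally recoverable codes [8]. Its constant $2r-1$ also appears in the bounds of Zhang and Skachek [9] for non-systematic batch codes. Theorem 1 replaces an adaptive strategy by one of its random outcomes, as in work on adaptivity gaps [10].

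### C. Notations

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$, $x_+=\max(x,0)$ and $\ell=\ln k$. All implied constants are absolute unless stated otherwise, and we do not optimize them. For $2\le b\le k$, let $\rho_b$ be the solution of

$$\rho_b\,b^{\rho_b}=k.$$

Then $1\le\rho_b\le \ell/\ln b$.

We use the following standard fact [11]. The successive spacings between the order statistics of $N$ independent exponential variables of rate $\mu$ are independent exponentials of rates $N\mu,(N-1)\mu,\dots,\mu$.

## II. System Model and Target Problem

### A. System Model

A master wants $\mathbf A\mathbf x$, where the real matrix $\mathbf A=[\mathbf A_1;\dots;\mathbf A_k]$ is divided into $k$ equal tasks. Each of $n\ge k$ workers stores one coded submatrix of the size of a task. Worker $v$ returns its product with $\mathbf x$ at time $X_v$.

A *system* is a collection of independent positive variables $X_1,\dots,X_n$ with continuous distribution functions such that

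$$
\Pr[X_v>yt]\le \Pr[X_v>t]^y\qquad(t>0,\ y\ge1).\tag{1}
$$

Condition (1) is called increasing failure rate on average [12]. Exponential and shifted exponential distributions satisfy it. The code designer knows the distributions.

The $(\mathbf n,\boldsymbol\mu)$-*group system* of [1] is the special case with $n_i$ exponential workers of rate $\mu_i$ for each $i\in[L]$. We omit the common factor $k$ in the rates of [1], since it does not affect ratios.

A *group code* partitions the workers into blocks and the tasks among these blocks. A block with $k_i$ tasks uses an MDS code of dimension $k_i$. The computing time is the first moment at which every block has $k_i$ results. We allow $k_i=0$. In [1] the blocks are the $L$ given groups, and we call such a code *aligned*.

A general *linear code* cuts every task into $\alpha$ equal pieces, for some $\alpha\ge1$. Each worker stores $\alpha$ linear combinations of the $k\alpha$ pieces. The code is *systematic* if every piece is stored uncoded at some worker.

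Under *read limit* $r$, the computing time of a linear code is the first moment at which every piece is a linear combination of the contents of at most $r$ finished workers. These workers may depend on the piece and on the set that has finished. The time is infinite if no such moment exists.

A group code with all $k_i\le r$ obeys read limit $r$. It can be made systematic without changing its computing time.

### B. Target Problem

Let $T(C)$ be the computing time of a code $C$. Let $T_{k:n}$ be the $k$th smallest completion time. Every linear code has $T(C)\ge T_{k:n}$, and an $(n,k)$-MDS code without a read limit attains equality [1]. Our target is

$$
\rho_{\rm lin}(k,r)=\sup_{\text{systems}}\ \inf_{C}\ \frac{\mathbb E[T(C)]}{\mathbb E[T_{k:n}]},
$$

where $n\ge k$ is arbitrary and $C$ ranges over linear codes under read limit $r$. We define $\rho_{\rm G}(k,r)$ in the same way, using group codes with all $k_i\le r$.

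Both quantities are nonincreasing in $r$, and $1\le\rho_{\rm lin}\le\rho_{\rm G}$. Our lower bounds on them use only exponential group systems, so the results also hold when the supremum is restricted to those.

## III. Computing Time Analysis for Given Groups

Consider an $(\mathbf n,\boldsymbol\mu)$-group system. The expected time for group $i$ to return $j$ results is

$$m_i(j)=\sum_{a=0}^{j-1}\frac1{(n_i-a)\mu_i}.$$

**Lemma 1.** Let $K_i$ be the number of workers of group $i$ among the first $k$ to finish. Then $\mathbb E[m_i(K_i)]\le\mathbb E[T_{k:n}]$.

*Proof.* Consider a state in which group $i$ has returned $a<n_i$ results and all unfinished workers together have rate $\lambda$. The next completion takes expected time $1/\lambda$. It belongs to group $i$ with probability $(n_i-a)\mu_i/\lambda$, so the expected increase of $m_i$ is also $1/\lambda$. If $a=n_i$, the increase is zero. Summing over the first $k$ completions proves the lemma. ∎

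**Theorem 1.** Allocate the tasks one at a time, each to a group that currently maximizes $(n_i-k_i)\mu_i$. On every $(\mathbf n,\boldsymbol\mu)$-group system, the resulting aligned code has slowdown at most $L$. The worst-case slowdown of the best aligned code equals $L$ for $k=1$, and it is at least $L-1$ for every $k$.

*Proof.* Each $m_i$ has increasing increments, so the greedy allocation minimizes $\sum_i m_i(k_i)$. Bounding a maximum by a sum and applying Lemma 1 gives

$$
\mathbb E[T(C)]\le\sum_i m_i(k_i)\le\sum_i\mathbb E[m_i(K_i)]\le L\,\mathbb E[T_{k:n}].
$$

For $k=1$ and $L$ identical groups, every allocation has slowdown $L$.

For $k,L\ge2$, let group 1 have $k-1$ workers whose rate tends to infinity, and let $n_i\mu_i=1$ for $i\ge2$. Then $\mathbb E[T_{k:n}]\to1/(L-1)$. Every allocation gives a task to some group $i\ge2$, so its expected time is at least 1. ∎

Thus, for $L\ge3$, the asymptotic optimality in [1] is not uniform in the speeds. From here on, blocks may be chosen freely.

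## IV. Optimal Computing Time Analysis

Call a worker *critical* if the results of all the other workers do not suffice under read limit $r$.

**Lemma 2.** A linear code has at least $n-b(n-k)$ critical workers, where $b=2r$. For a systematic code, this holds with $b=r+1$.

*Proof.* We may assume that all $n$ results suffice, since otherwise every worker is critical.

Describe a combination of the stored pieces by its coefficient vector in $(\mathbb R^\alpha)^n$. Its *weight* is the number of workers at which it is nonzero. It is a *check* if the combination is identically zero. The checks form a space of dimension $(n-k)\alpha$.

Let $W$ be the span of the checks of weight at most $b$, and put $w=\dim W$. Let $W_v$ be the projection of $W$ onto worker $v$. Since $W$ has a basis of vectors of weight at most $b$, we have $\sum_v\dim W_v\le bw$.

For each piece $a$, fix a representation $u_a$ of weight at most $r$, or of weight 1 in the systematic case. If $v$ is not critical, then $a$ also has a representation $u'$ of weight at most $r$ that vanishes at $v$. Hence $u_a-u'\in W$, and the component of $u_a$ at $v$ lies in $W_v$.

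The $u_a$ are independent modulo checks. Together with $W$, they therefore span a space of dimension $k\alpha+w$. This dimension is at most the sum of the dimensions of the projections onto the workers. If $x$ workers are critical, then

$$k\alpha+w\le x\alpha+bw.$$

Using $w\le(n-k)\alpha$, we obtain $x\ge k-(b-1)(n-k)=n-b(n-k)$. ∎

**Theorem 2.** Let $k$ be sufficiently large and $1\le r\le k/\ell^{14}$. There is a system of identical exponential workers on which every linear code under read limit $r$ has slowdown at least

$$\rho_b-\frac3{\ln b},\qquad b=2r.$$

For systematic codes, and hence for group codes, the same holds with $b=r+1$.

*Proof.* Put $B=b(1+1/\rho_b)$ and $s=\lfloor k/(B-1)\rfloor$. Take $n=k+s$ workers of rate 1. Since $B\le4r$, we have $s\ge\lfloor\ell^{14}/4\rfloor\ge\rho_b$. Also, $B\le n/s\le B(1+1/s)$. Therefore

$$\mathbb E[T_{k:n}]=H_n-H_s\le\ln(n/s)\le\ln b+2/\rho_b.$$

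By Lemma 2, the number of critical workers is

$$x\ge n(1-b/B)\ge k/(2\rho_b).$$

The code must wait for all of them, so $\mathbb E[T(C)]\ge H_x\ge\rho_b\ln b-\ln2$. Its slowdown is at least

$$
\frac{\rho_b\ln b-\ln2}{\ln b+2/\rho_b}\ge\rho_b-\frac{2+\ln2}{\ln b}.\qquad∎
$$

The MDS code in this system can ignore $s$ stragglers, while a code under the read limit must wait for a large fixed set of workers. Adding a second group whose speed tends to zero gives the same bound, in the limit, at any lower code rate.

## V. Computing Time Analysis for General Systems

We now match Theorem 2 on every system. Throughout this section and Appendices A and B, $k$ is sufficiently large, $1\le r\le k/\ell^{14}$, and $b\in\{r+1,2r\}$.

### A. Component Codes

The base $2r$ requires a block of $2r$ workers with one spare and only $r$ reads per task.

The indicator vectors of the $r$-subsets of $[2r]$ span $\mathbb R^{2r}$. Indeed, their differences span the vectors with sum zero, and each indicator has nonzero sum. Choose $r$-subsets $S_1,\dots,S_{2r-1}$ whose indicators form a basis together with the all-ones vector. Define the coded submatrices by

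$$
\sum_{v=1}^{2r}\widetilde{\mathbf A}_v=0,\qquad
\sum_{v\in S_a}\widetilde{\mathbf A}_v=\mathbf A_a\quad(a\in[2r-1]).
$$

Task $a$ can be read from $S_a$ or, with a change of sign, from its complement. One straggler cannot meet both sets. We call this the *halving code*.

For $r=2$, the four workers store $\frac12(\pm\mathbf A_1\pm\mathbf A_2\pm\mathbf A_3)$ with an even number of minus signs.

A block of *type* $j$ has $w_j$ workers and $w_j-j$ tasks:

- Type 0 is one uncoded worker, so $w_0=1$.
- Type 1 has $w_1=b$. It uses an $(r+1,r)$-MDS code if $b=r+1$, and the halving code otherwise.
- Type $j\ge2$ uses an $(r+j,r)$-MDS code, so $w_j=r+j$.

Each type obeys the read limit and tolerates $j$ stragglers. The spare fractions $f_j=j/w_j$ increase to 1 and satisfy

$$
f_1\le\tfrac34f_2,\qquad f_2\le\tfrac23,\qquad bf_2\le4,\qquad f_2^2\le\frac1{2r}\le\frac1b.\tag{2}
$$

### B. Computing Time for a Common Rate

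Consider exponential workers of a common rate $\mu\ge1/\ell$, and put $q=e^{-\mu}$. The *mass* of $N$ such workers is $N(1-q)$, the expected number finished at time 1.

Leftover workers will be placed in *reserve blocks*. A reserve block has mass $M\le r$ and uses an MDS code of dimension $\max(0,\lfloor M-2\ell^2\rfloor)$.

A block is *late* at time $y$ if it has fewer results than tasks. Put $\psi(y)=b^{-y}/y$.

**Lemma 3.** The following hold for every $y\ge1$.

1. If $j\in\{0,1\}$ and $q=f_{j+1}e^{-z}$ with $z\ge0$, then a block of type $j$ is late with probability at most $8w_jb^{-y}e^{-zy}$.
2. A block is late with probability $O(r\psi(y))$ if it has type 1 and $q\le f_1$, if it has type $j\ge2$ and $q\le f_{j+1}$, or if it is a reserve block.

*Proof.* See Appendix A. ∎

**Lemma 4.** Workers of a common rate $\mu\ge1/\ell$ and total mass $M$ can be divided into blocks that carry at least $M-11\ell^2$ tasks and satisfy

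$$\Pr[\text{some block is late at time }y]=O\big((M+r)\psi(y)\big)\qquad(y\ge1).$$

*Proof.* Let there be $N$ workers, and choose $j$ with $f_j\le q<f_{j+1}$.

Suppose $j\ge2$. Form as many blocks of type $j$ as possible. Each carries $r$ tasks and has mass between $r/2$ and $r$. The remaining workers form one reserve block. There are at most $2M/r+1$ blocks, and they carry at least $M-2\ell^2-1$ tasks. Part 2 of Lemma 3 gives the probability bound.

Suppose $j\le1$, so that $N\le3M$. Write

$$q=f_{j+1}e^{-z}=\phi f_j+(1-\phi)f_{j+1}.$$

By (2), $\phi\le4z$. Form $\lfloor\phi N/w_j\rfloor$ blocks of type $j$ and $\lfloor(1-\phi)N/w_{j+1}\rfloor$ blocks of type $j+1$.

These blocks use at most $qN$ spares. They leave $N'\le3r+2$ workers, and $qN'\le6$. Hence they carry at least $(1-q)(N-N')-6$ tasks. Put the remaining workers into at most five reserve blocks of at most $r$ workers each. The total number of tasks is at least

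$$M-6-5(2\ell^2+1)\ge M-11\ell^2.$$

By part 1 of Lemma 3, some block of type $j$ is late with probability at most

$$32Nze^{-zy}b^{-y}\le12N\psi(y).$$

There are at most $N/r+5$ other blocks, and part 2 applies to all of them. ∎

### C. Optimizing Task Allocation

**Theorem 3.** Let $k$ be sufficiently large and $1\le r\le k/\ell^{14}$. On every system there is a linear code under read limit $r$ with slowdown at most

$$\rho_b+O(1/\ln b),\qquad b=2r.$$

There is also a group code with all $k_i\le r$ that satisfies this bound with $b=r+1$.

*Proof.* See Appendix B. ∎

The proof examines the number of finished workers at a low quantile of $T_{k:n}$. If its variance is large, a slight extension of the deadline yields enough extra results to pay for rounding the speeds and applying Lemma 4. If its variance is small, all but a few tasks can be given to workers that are almost certain to finish.

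## VI. Decoder Size Analysis

**Corollary 1.** For sufficiently large $k$ and $1\le r\le k/\ell^{14}$,

$$
\rho_{\rm G}\,(r+1)^{\rho_{\rm G}}=\Theta(k),\qquad
\rho_{\rm lin}\,(2r)^{\rho_{\rm lin}}=\Theta(k).
$$

Moreover, as $k\to\infty$, uniformly in $1\le r\le k$,

$$\rho_{\rm G}=(1+o(1))\log_{r+1}k,\qquad\rho_{\rm lin}=(1+o(1))\log_{2r}k.$$

*Proof.* Theorems 2 and 3 place each quantity within $O(1/\ln b)$ of the corresponding $\rho_b$. All these numbers are at least 1, so the first statement follows. Since $\rho_b\ln b=\ell-\ln\rho_b=\ell-O(\ln\ell)$, the second follows for $r\le k/\ell^{14}$.

For $r\ge k/\ell^{14}$, monotonicity and Theorem 3 at $\lfloor k/\ell^{14}\rfloor$ give

$$
1\le\rho_{\rm lin}\le\rho_{\rm G}\le\frac{\ell+O(1)}{\ell-14\ln\ell}=1+O\!\left(\frac{\ln\ell}{\ell}\right).\tag{3}
$$

Both logarithms also tend to 1 in this range. ∎

For each fixed $\rho>1$, the least read limit that guarantees slowdown $\rho$ on every system is therefore $\Theta(k^{1/\rho})$. For example, a factor of two in time allows decoders of size $\Theta(\sqrt k)$. Slowdown $1+o(1)$ can be guaranteed exactly when $r=k^{1-o(1)}$.

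In [1], the decoder size is a constant fraction of $k$. The next theorem covers fractions up to one half.

**Theorem 4.** For sufficiently large $k$ and $k/\ell^{14}\le r\le k/2$,

$$\rho_{\rm G}(k,r)=1+\Theta\!\left(\frac{\ln\ln k}{\ln k}\right).$$

The lower bound holds on a system of two exponential groups, each with $(1+o(1))k$ workers, whose rates differ by a factor $k$.

*Proof.* See Appendix C. ∎

The first formula of Corollary 1 would predict $1+O(1/\ln k)$ at $r=k/2$. Theorem 4 thus shows that this formula needs some upper limit on $r$. Table I collects the results.

**Table I.** Optimal worst-case slowdown $\rho$.

| Codes | Range | Slowdown |
|---|---|---|
| Aligned group codes | $L$ exponential groups, any $k$ | $L-1\le\rho\le L$ |
| Group codes or systematic linear codes | $r\le k/\ell^{14}$ | $\rho(r+1)^\rho=\Theta(k)$ |
| All linear codes | $r\le k/\ell^{14}$ | $\rho(2r)^\rho=\Theta(k)$ |
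| Group codes | $k/\ell^{14}\le r\le k/2$ | $1+\Theta(\ln\ln k/\ln k)$ |

## VII. Conclusion

For independent, equally loaded workers satisfying (1), a read limit $r$ costs a factor asymptotic to $\log_{r+1}k$ with group codes. Halving codes lower this to $\log_{2r}k$, and no linear code does better.

We have not determined the order of $\rho_{\rm lin}-1$ for $r>k/\ell^{14}$, where we prove only (3). The converse also does not cover nonlinear codes. It limits the number of workers on which each output depends, and is not a bound on the total arithmetic of a decoder that reuses intermediate values.

## Appendix A: Proof of Lemma 3

A worker is unfinished at time $y$ with probability $q^y$.

**Types 0 and 1.** For type 0, $q^y=b^{-y}e^{-zy}$. For type 1, the union bound and (2) give

$$
\binom b2q^{2y}\le\tfrac12(bf_2)^2f_2^{2(y-1)}e^{-2zy}\le8b^{1-y}e^{-zy}.
$$

This proves part 1. If the type is 1 and $q\le f_1$, then $z\ge\ln(4/3)$, so the bound is $O(r\psi(y))$.

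**Types $j\ge2$.** Put $a=j+1\ge3$ and $\nu=\ln(1+r/a)$. The hypothesis says that $\mu\ge\nu$. The block finishes at time $Z/\mu$, where

$$Z=\sum_{i=0}^{r-1}\frac{E_i}{a+i}$$

and the $E_i$ are independent exponentials of rate 1. Since $a\ln(1+r/a)$ increases with $a$,

$$a\nu\ge3\ln(1+r/3)\ge1.1\ln(2r).$$

The last inequality holds for $r=1,2,3$ by evaluation. It holds for $r\ge3$ because the derivatives satisfy $3/(3+r)>1.1/r$.

Put $\theta=1.05\ln(2r)$ and $\eta=\theta/\nu$, so that $\eta\le21a/22$. We have $-\ln(1-x)\le x+11x^2$ on $[0,21/22]$, and $\mathbb E Z\le\nu+1/a$. Hence

$$
\ln\mathbb E e^{\eta Z}\le\eta\,\mathbb E Z+11\eta^2\operatorname{Var}Z\le\theta+1+11\eta^2\operatorname{Var}Z.
$$

We claim that $\eta^2\operatorname{Var}Z\le32$. First, $\operatorname{Var}Z\le1/2$ and $\operatorname{Var}Z\le\mathbb E Z/a\le2\nu/a$. Next, put $\omega=\ln(1+\sqrt r)$. Since $(1+\sqrt r)^3\ge2r$, we have $\theta\le4\omega$.

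- If $a\le\sqrt r$, then $\nu\ge\omega$, so $\eta\le4$ and $\eta^2\operatorname{Var}Z\le8$.
- If $a>\sqrt r$, then $a\nu\ge\sqrt r\,\omega\ge\omega^2$, so $\eta^2\operatorname{Var}Z\le2\theta^2/(a\nu)\le32$.

Markov's inequality now gives

$$\Pr[Z>\nu y]=O\big((2r)^{-1.05(y-1)}\big)=O(r\psi(y)).$$

**Reserve blocks.** Let the block have $N$ workers, of which $U$ are unfinished at time $y$. If it is late, then $U\ge Nq+2\ell^2$. With $u=\mu(y-1)$,

$$\mathbb E e^{uU}\le\exp\big(Nq^y(e^u-1)\big)=\exp\big(Nq(1-e^{-u})\big)\le e^{uNq}.$$

Since $\mu\ge1/\ell$ and $b\le k$, the block is late with probability at most

$$e^{-2\ell^2u}\le b^{-2(y-1)}=O(r\psi(y)).\qquad∎$$

## Appendix B: Proof of Theorem 3

Write $\rho=\rho_b$, $\delta=1/\ell$ and $\tau=\mathbb E[T_{k:n}]$. Note that $\rho\delta\le1/\ln b$.

Choose $t_0$ with $\Pr[T_{k:n}\le t_0]=\delta$. Then $t_0\le\tau/(1-\delta)$. Put

$$q_v=\Pr[X_v>t_0],\qquad M=\sum_v(1-q_v),\qquad V=\sum_vq_v(1-q_v).$$

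The number of results at time $t_0$ has mean $M$ and variance $V$. It reaches $k$ with probability $\delta$, so Chebyshev's inequality gives

$$M\ge k-\sqrt{V\ell}.\tag{4}$$

### Case 1: $V\ge\ell^6$

**Rounding the speeds.** Let $\mu_v=-\ln q_v\in[0,\infty]$. Each worker with $\mu_v\ge\delta$ forms a *unit* by itself. Bundle the other workers greedily into units whose sum of $\mu_v$ lies in $[\delta,2\delta)$. Discard the remainder, whose sum is below $\delta$.

A unit finishes when its first member does. For a unit with sum $\mu$, let $\tilde\mu$ be the least integer power of $1+\delta$ that is at least $(1+3\delta)\mu$. Put $\tilde\mu=\infty$ if $\mu=\infty$.

Then $\tilde\mu\le(1+5\delta)\mu$. By (1), for $y\ge1$,

$$\Pr[\text{the unit is unfinished at time }(1+5\delta)t_0y]\le e^{-\tilde\mu y}.\tag{5}$$

Different units are independent. We therefore treat them as exponential workers of rates $\tilde\mu$, with masses $1-e^{-\tilde\mu}$.

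**The total mass.** Every unit satisfies

$$1-e^{-\tilde\mu}\ge\sum_{v\text{ in the unit}}\big[(1-q_v)+\delta q_v(1-q_v)\big].$$

For a single worker, this follows from $q^\delta\le1-\delta(1-q)$. For a bundle, the right side is at most $(1+\delta)\mu$. The left side is at least

$$(1+3\delta)\mu\,\big(1-(1+3\delta)\delta\big)\ge(1+\delta)\mu,$$

using $1-e^{-x}\ge x(1-x/2)$ and $\delta\le0.1$.

The corresponding sum over the discarded workers is less than 1. By (4), the total mass is thus at least

$$k-\sqrt{V\ell}+V/\ell-1\ge k+11\ell^4.$$

Discard further units, if necessary, until it lies between $k+11\ell^4$ and $2k$.

**The code.** Give one uncoded task to each unit with $\tilde\mu\ge\ln b+1$. Such a unit has mass at least $1/2$ and is late with probability at most $b^{-y}e^{-y}\le\psi(y)$.

The other units have $O(\ell\ln\ell)\le\ell^2$ distinct rates. Apply Lemma 4 to each rate. Altogether the blocks carry at least $k$ tasks. Remove any surplus by lowering dimensions or setting extra tasks to zero.

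A bundle has $e^{-\tilde\mu}>2/3\ge f_2$, so it occurs only in MDS blocks. Give its members distinct MDS-coded submatrices, which cannot delay the block. For $b=r+1$, the resulting code is therefore a group code.

Lateness is monotone in the set of unfinished units. Hence (5) and Lemma 4 give

$$\Pr[T(C)>(1+5\delta)t_0y]=O\big((k+r\ell^2)\psi(y)\big)=O(k\psi(y)).$$

For $y\ge\rho$ we have $k\psi(y)\le b^{\rho-y}$. Integrating,

$$
\mathbb E[T(C)]\le\frac{1+5\delta}{1-\delta}\big(\rho+O(1/\ln b)\big)\tau=\big(\rho+O(1/\ln b)\big)\tau.
$$

### Case 2: $V<\ell^6$

Let $G=\{v:q_v\le1/2\}$. Both $\sum_{v\in G}q_v$ and $\sum_{v\notin G}(1-q_v)$ are at most $2V$. With (4), this gives

$$\sum_{v\in G}q_v\le2\ell^6,\qquad |G|\ge k-3\ell^6.\tag{6}$$

**Suppose $r\ge\ell^{14}$.** Give uncoded tasks to the $k-r$ workers with the smallest $q_v$. Let $T'$ be the time at which all of them have finished. Put all other workers into one MDS block of dimension $r$. This block finishes by $T_{k:n}$, so $T(C)\le\max(T',T_{k:n})$.

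By (6), the uncoded workers lie in $G$, and at least $r/2$ members of $G$ are left over. Thus every uncoded worker has $q_v\le4\ell^6/r\le b^{-1/2}$. Also,

$$b^{\rho-1}=k/(b\rho)\ge\ell^{13}/3\ge4\ell^{12}.$$

For $y\ge1$, condition (1) now gives

$$\Pr[T'>yt_0]\le2\ell^6b^{-(y-1)/2}\le b^{-(y-\rho)/2}.$$

Since $\rho\ge1$,

$$T(C)\le\rho\,T_{k:n}+\rho t_0\mathbf 1\{T_{k:n}\le t_0\}+(T'-\rho t_0)_+.$$

Taking expectations yields $\mathbb E[T(C)]\le\rho\tau+3t_0/\ln b$, as required.

**Suppose $r<\ell^{14}$.** Here $\rho=\Omega(\ell/\ln\ell)$, and blocks of dimension 1 suffice. Put $t_1=2\tau\ge t_0$, so that $\Pr[T_{k:n}\le t_1]\ge1/2$.

Call a worker *quick* if it finishes by $t_1$ with probability at least $1/4$. All members of $G$ are quick. Give one task to each quick worker, starting with $G$, until the tasks or the quick workers run out.

If $x>0$ tasks remain, then with probability at least $1/2$, at least $x$ of the other workers finish by $t_1$. Their finishing probabilities therefore sum to at least $x/2$, and each is below $1/4$. We can greedily form $x$ disjoint sets of these workers, each with sum in $[1/4,1/2)$. Replicate one remaining task on each set.

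Every task is now unfinished at $t_1$ with probability at most $e^{-1/4}$. By (6), these probabilities sum to at most $5\ell^6$. Condition (1) gives

$$\Pr[T(C)>yt_1]\le5\ell^6e^{-(y-1)/4}\qquad(y\ge1).$$

Hence $\mathbb E[T(C)]=O(\ln\ell)\,\tau\le\rho\tau$ for large $k$. ∎

## Appendix C: Proof of Theorem 4

The upper bound is (3). For the lower bound, put $h=\lfloor\ell\rfloor$. Take $k-h$ fast workers of rate 1 and $k$ slow workers of rate $1/k$.

Let $\Gamma_i$ be the $i$th slow completion time, with $\Gamma_i=\infty$ for $i>k$. Let $F_j$ be the time at which only $j$ fast workers remain. For $0\le j\le h$,

$$T_{k:n}\le\max(\Gamma_{h+j},F_j).\tag{7}$$

The spacing representation gives two facts. First, $F_j-\ell+\ln(j+1)$ has bounded mean and variance for $0\le j\le h$. Second, $(\Gamma_{h+j}-\ell)/\sqrt\ell$ is asymptotically standard normal whenever $j=o(\sqrt\ell)$.

Taking $j=0$ in (7) gives $\mathbb E[T_{k:n}]=O(\ell)$. It therefore suffices to prove

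$$\mathbb E[T(C)-T_{k:n}]=\Omega(\ln\ell)$$

for every group code with dimensions at most $k/2$. The difference inside the expectation is always nonnegative.

**Reduction to two blocks.** Merging blocks cannot increase the computing time. We may thus assume that there are two blocks, each of dimension at least $k/4$, which together contain all workers.

Let block 2 contain a fraction $\sigma\le1/2$ of the slow workers. Let $d$ be its dimension minus its number of fast workers. Then block 2 needs at least $d$ slow results, and block 1 needs at least $h-d$.

Let $Y$ count the members of block 2 among the first $h$ slow finishers. It is independent of the times $\Gamma_i$ and of the fast workers. At time $\Gamma_h$, one of the blocks still needs at least $|Y-d|$ slow results. Hence

$$T(C)\ge\Gamma_{h+|Y-d|}.$$

**When the slow group is late.** The event $\Gamma_h\ge F_0$ has probability $1/2-o(1)$, and on it $T_{k:n}\le\Gamma_h$. The later slow spacings are independent of this event and have means at least 1. Therefore

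$$\mathbb E[T(C)-T_{k:n}]\ge(1/2-o(1))\,\mathbb E|Y-d|.$$

This proves the claim if $\mathbb E|Y-d|\ge\ln\ell$.

**When the slow group is early.** Assume now that $\mathbb E|Y-d|<\ln\ell$. Then $Y$ lies within $2\ln\ell$ of $d$ with probability at least $1/2$.

The law of $Y$ is within total variation distance $h^2/k$ of $\operatorname{Bin}(h,\sigma)$, whose point probabilities are $O((1+\sigma h)^{-1/2})$. It follows that $\sigma h=O(\ln^2\ell)$. Consequently,

$$|d|\le\mathbb EY+\mathbb E|Y-d|=O(\ln^2\ell).$$

Put $t=\ell-\frac18\ln\ell$. Block 2 has at least $k/5$ fast workers. The number of them unfinished at time $t$ is binomial with mean at least $\ell^{1/8}/5$. The number of its slow workers finished at time $t$ has mean at most $\sigma t=O(\ln^2\ell)$. The block is complete only if the second number minus the first is at least $d$. By Chebyshev's and Markov's inequalities,

$$\Pr[T(C)>t]=1-o(1).$$

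On the other hand, (7) with $j=\lceil\ell^{1/4}\rceil$ gives $T_{k:n}\le\ell-\frac15\ln\ell$ with probability at least $1/2-o(1)$. Thus

$$\mathbb E[T(C)-T_{k:n}]\ge\left(\tfrac12-o(1)\right)\left(\tfrac15-\tfrac18\right)\ln\ell.$$

All these estimates are uniform in the code. ∎
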